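# The Variance Dichotomy in Continuous Simulation Optimization under Finite Memory: A Minimax Trade-off Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Du and Hong (2026) showed that the complexity of continuous simulation optimization (CSO) is the larger of a variance-independent term and a variance-dependent term. Their algorithms may retain every observation, whereas many practical methods retain only a current solution. This paper determines the complexity when memory is limited.

The objective on $[0,1]^d$ lies between polynomial envelopes of orders $\alpha\le\beta$, the noise is $\sigma$-subgaussian with $\sigma\le1$, and these parameters are known. An algorithm follows a fixed schedule of sample sizes. In each iteration it takes at most $B$ observations, at solutions chosen when the iteration starts. Between iterations it keeps one of $S$ states and the iteration number. Up to factors $\epsilon^{-o(1)}$ in the budget and in $S$, expected error $\epsilon$ is attainable if and only if $S\ge\epsilon^{-d/\alpha}$ and the budget is at least

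$$\epsilon^{-D}+\sigma^2\epsilon^{-D-2}+\frac{\sigma^3\epsilon^{-d/\alpha-3}}{S\sqrt B},\qquad D=d\Big(\frac1\alpha-\frac1\beta\Big).$$

The third term is new. For Markov search on a grid just fine enough to contain the answer, it creates a third regime exactly when $D<1$. The same analysis gives the budget–memory trade-off for selecting the best of $K$ alternatives, again up to subpolynomial factors.

## 1 Introduction

In continuous simulation optimization (CSO), one maximizes a function that can be observed only through noisy simulation runs. Du and Hong (2026) studied how the noise variance affects the number of runs required. For objectives between two polynomial envelopes, their lower bounds show that error $\epsilon$ needs a budget of order

$$\epsilon^{-D}+\sigma^2\epsilon^{-D-2},\tag{1}$$

where $D$ is an effective dimension. The tree search of Bartlett et al. (2019) matches (1) up to logarithmic factors. The switch between the two terms explains the *variance dichotomy*: a noisy problem behaves like a deterministic one until the error falls to about $\sigma$.

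That analysis allows an algorithm to use its entire history. Many classical methods do not. Stochastic approximation (Kiefer and Wolfowitz 1952), noisy simulated annealing (Gelfand and Mitter 1989) and the stochastic ruler (Yan and Mukai 1992) take some observations, move, and then discard the observations. For such methods it is unclear whether (1) is attainable at all. It is also unclear how many observations each move should rest on. The second question is a form of a conjecture discussed by Du and Hong, that effort is better spent on exploring than on reducing estimation error.

This paper answers both questions in a general finite-memory model. An algorithm keeps one of $S$ states between iterations, and each iteration uses a scheduled batch of at most $B$ observations. Writing down an $\epsilon$-optimal solution already needs about $\epsilon^{-d/\alpha}$ states. Above that threshold, Theorem 1 shows that the minimax budget is (1) plus one further term,

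$$\frac{\sigma^3\epsilon^{-d/\alpha-3}}{S\sqrt B}.\tag{2}$$

The lower bound holds up to a constant. The upper bound loses a factor $\epsilon^{-o(1)}$ in budget and in states, and it assumes that the problem parameters are known.

Two cases show what (2) means. Fix $\sigma>0$ and $B$, and give the algorithm essentially no more memory than its answer occupies.

- For smooth strongly concave objectives, the best error is $n^{-1/3+o(1)}$ at budget $n$, instead of $n^{-1/2}$. Variance and budget no longer enter only through $\sigma^2/n$.
- When $D\ge1$, nothing is lost beyond the subpolynomial factor. One observation per iteration attains (1) at every $\sigma\le1$.

The second case needs a new selection procedure. To choose among $K$ alternatives, one normally holds an incumbent together with a test statistic, which takes about $K\sigma/\epsilon$ states. Theorem 2 shows that about $\max\{K,\sigma/\epsilon\}$ states are necessary and sufficient for a nearly optimal budget. The procedure stores only the low-order digits of the best value seen and recomputes the rest.

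### 1.1 Literature Review

Lower bounds for noisy global optimization include Locatelli and Carpentier (2018), Wang et al. (2018), Du and Hong (2026) and, for certified optimization, Zhao (2026). None of them restricts memory. Pichitlamken et al. (2006) and Hong and Nelson (2007) embed ranking-and-selection (R&S) procedures in search algorithms.

In the bandit literature, a constant number of stored arms or machine words is known to suffice for nearly optimal performance (Liau et al. 2018, Assadi and Wang 2020, Zhu and Huang 2025). Those results correspond to a sufficiently large polynomial number of states. They do not identify the polynomial or the budget needed below it.

Finite-memory testing goes back to Cover (1969) and Hellman and Cover (1970). The closest earlier work concerns the *coin problem*, which asks for the sign of a bias $n^{-c}$ after $n$ flips (Brody and Verbin 2010, Braverman et al. 2020). Braverman et al. (2021) proved that logarithmically many states suffice for $c<1/3$ and that polynomially many are necessary for $c>1/3$. The cube-root threshold is therefore theirs. Their result determines the number of bits up to a constant factor. Corollary 3 gives the exact exponent of the number of states, which to my knowledge is new, as are Theorems 1 and 2.

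Three tools are borrowed.

- The lower bound plays the variance of a martingale against its mean absolute spread. This pair of potentials comes from the overhang problem (Paterson et al. 2009; see also Florescu et al. 2018).
- Spending time to avoid a recursion stack is the idea behind the upper bound of Braverman et al. (2021).
- Unbiased rounding combined with modular arithmetic is used in distributed optimization (Lu and De Sa 2020).

Section 2 gives the model and Section 3 three lemmas. Sections 4 and 5 develop the lower and upper bounds. Section 6 combines them, Section 7 interprets the result, and Section 8 concludes. The proofs are in the E-Companion.

## 2 Problem Formulation

The problem is to maximize a measurable function $y(\mathbf x)=\mathbb E[Y(\mathbf x)]$ over $\mathcal X=[0,1]^d$. Write $\|\cdot\|$ for the maximum norm.

**Assumption 1.** Given $\mathbf x$, the noise $Y(\mathbf x)-y(\mathbf x)$ is independent of the past and $\sigma$-subgaussian, where $0\le\sigma\le1$. Its law may depend on $\mathbf x$.

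### 2.1 Shape Constraint

Fix $0<\alpha\le\beta<\infty$ and $0<\tilde M<M$. The following condition is that of Du and Hong (2026).

**Assumption 2.** There is $\mathbf x^*\in\mathcal X$ such that, for all $\mathbf x\in\mathcal X$,
$$\tilde M\|\mathbf x-\mathbf x^*\|^\beta\le y(\mathbf x^*)-y(\mathbf x)\le M\|\mathbf x-\mathbf x^*\|^\alpha .$$

The effective dimension is $D=d(1/\alpha-1/\beta)$.

### 2.2 Finite-Memory CSO Algorithms

**Assumption 3.** An algorithm with budget $n\ge1$, $S$ states and batch limit $B$ has fixed sample sizes $b_1,\dots,b_T\in\{1,\dots,B\}$ with $\sum_tb_t\le n$. It has states $s_0=1$ and $s_1,\dots,s_T\in\{1,\dots,S\}$, and independent random elements $U_0,U_1,\dots,U_{T+1}$.

1. The $b_t$ solutions simulated in iteration $t$, which may repeat, are a measurable function of $(t,s_{t-1},U_0,U_t)$.
2. The state $s_t$ is a measurable function of $(t,s_{t-1},U_0,U_t)$ and the $b_t$ new observations.
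3. The output $\hat{\mathbf x}$ is a measurable function of $(s_T,U_0,U_{T+1})$.

Computation within an iteration is unrestricted. Step sizes, temperatures and other schedules are free, because every rule may depend on $t$. The assumption limits only what is remembered about past observations. The common seed $U_0$ strengthens the lower bounds and is not used in the upper bounds.

Let $G_i=2^{-i}\mathbb Z^d\cap\mathcal X$. A *Markov search on $G_i$* is an algorithm whose state space is $G_i$ and whose output is its last state. This class includes stochastic approximation with a rounded iterate, and simulated annealing with scheduled sample sizes.

### 2.3 Minimax Budget

Let $n^*(\epsilon,\sigma,S,B)$ be the least $n$ for which some algorithm under Assumption 3 achieves
$$\mathbb E[y(\mathbf x^*)-y(\hat{\mathbf x})]\le\epsilon$$
on every problem under Assumptions 1 and 2. Set $n^*=\infty$ if there is no such $n$. The algorithm may depend on $\epsilon$, $\sigma$ and the parameters of the class.

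The letters $c$, $C$ and $\epsilon_0$ denote positive constants that depend only on $(d,\alpha,\beta,M,\tilde M)$ and may change from line to line. In statements about finitely many alternatives they are absolute. Define

$$F(\epsilon)=\exp\Big(C\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}\Big)=\epsilon^{-o(1)},\qquad F_L=2^{C\sqrt{L\log L}}.$$

## 3 Three Preliminary Lemmas

In the first two lemmas the solution space is arbitrary and the noise is $N(0,\sigma^2)$. The symbol $\mathbb P_i$ denotes probability under objective $y_i$.

### 3.1 A Lemma on Probability Transportation

For a region $\mathcal Z$, let $\nu_t(s,\mathcal Z)$ count the observations that iteration $t$ would take in $\mathcal Z$ if it started from state $s$. Define
$$H(\mathcal Z)=\sum_{t=1}^T\sum_{s=1}^S\mathbb E\,\nu_t(s,\mathcal Z).$$
The states are not weighted by their probabilities, so $H$ depends on the algorithm alone. Over disjoint regions it sums to at most $nS$.

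**Lemma 1.** Let $\sigma>0$ and $|y_1-y_0|\le h\,\mathbb I_{\mathcal Z}$. For every algorithm under Assumption 3 and every measurable set $\mathcal V$,
$$\big|\mathbb P_1(\hat{\mathbf x}\in\mathcal V)-\mathbb P_0(\hat{\mathbf x}\in\mathcal V)\big|\le\frac h\sigma\Big(\sqrt B\,H(\mathcal Z)\Big)^{1/3}.$$

The usual change-of-measure bound involves the square root of the number of observations in $\mathcal Z$. Lemma 1 involves the cube root of the number of time–state pairs assigned to $\mathcal Z$.

### 3.2 A Lemma on Hidden Subregions

The next lemma is the standard argument behind (1).

**Lemma 2.** Let $\mathcal Z_1,\dots,\mathcal Z_K$ be disjoint, with $K\ge2$, and let $|y_\kappa-y_0|\le h\,\mathbb I_{\mathcal Z_\kappa}$. If $\mathbb P_\kappa(\hat{\mathbf x}\in\mathcal Z_\kappa)\ge2/3$ for every $\kappa$, then $n\ge K/3$ and $n\ge K\sigma^2/(9h^2)$.

### 3.3 A Lemma on Subroutine Calls

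Call an algorithm with $B=1$ a *procedure*. Its *length* is its budget and its *width* is its number of states.

A *controller* has a register with $J$ possible values and makes a fixed list of calls. Call $i$ runs a procedure of length at most $T_i$ and width at most $W$, which may depend on the register. The register is then updated, possibly at random, from its old value and the output of the call.

**Lemma 3.** A controller can be implemented as a procedure in either of two ways:

- *in parallel*, with length $\sum_iT_i$ and width $JW$;
- *in series*, with length $J\sum_iT_i$ and width $W+2J$.

## 4 Lower Bounds

### 4.1 Prototype of Objective Functions

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one for $\|\mathbf u\|\le1/2$ and zero for $\|\mathbf u\|\ge1$. Let $M_0=(M+\tilde M)/2$ and let $\mathbf e_1$ be the first unit vector. For a cube $\mathcal Z_{\mathbf z}=\{\mathbf x:\|\mathbf x-\mathbf z\|<r\}\subset\mathcal X$, define

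$$y_{\mathbf z,\pm}(\mathbf x)=-M_0\Big\|\mathbf x-\mathbf z\mp\gamma r\,\psi\Big(\frac{\mathbf x-\mathbf z}r\Big)\mathbf e_1\Big\|^\alpha.\tag{3}$$

**Lemma 4.** For a sufficiently small constant $\gamma\in(0,1/2]$, the following hold for all such $\mathbf z$ and $r$.

1. The function $y_{\mathbf z,\pm}$ satisfies Assumption 2 with $\mathbf x^*=\mathbf z\pm\gamma r\mathbf e_1$, even when $\beta$ is replaced by $\alpha$.
2. $|y_{\mathbf z,+}-y_{\mathbf z,-}|\le M(2r)^\alpha\,\mathbb I_{\mathcal Z_{\mathbf z}}$.
3. If $\alpha=2$ and the Euclidean norm is used in (3), then item 2 and the lower envelope in item 1 still hold, and $2\tilde MI\preceq-\nabla^2y_{\mathbf z,\pm}\preceq2MI$.

### 4.2 Memory-Dependent Lower Bounds

Take $r$ of order $\epsilon^{1/\alpha}$, so that $\mathcal X$ holds about $\epsilon^{-d/\alpha}$ disjoint cubes. In every cube the algorithm must distinguish the two signs. By Lemma 1, this requires $H(\mathcal Z_{\mathbf z})$ to be at least of order $(\sigma/\epsilon)^3/\sqrt B$. Only one cube contains the optimum in a given run, but all cubes draw on the same total $nS$.

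**Proposition 1.** Let $\epsilon\le\epsilon_0$. Every algorithm under Assumption 3 with worst-case expected error at most $\epsilon$ satisfies
$$S\ge c\,\epsilon^{-d/\alpha}\qquad\text{and}\qquad nS\sqrt B\ge c\,\sigma^3\epsilon^{-d/\alpha-3}.$$

### 4.3 Memory-Independent Lower Bound

The remaining bound is due to Du and Hong (2026). A short proof is included so that it covers the common seed and every ratio $M/\tilde M>1$.

**Proposition 2.** Under the conditions of Proposition 1, $n\ge c\,\epsilon^{-D}(1+\sigma^2/\epsilon^2)$.

## 5 Matching Upper Bounds

The main step is a procedure that selects, among $K$ alternatives, one whose mean is within $\epsilon$ of the best. Put $\rho=\sigma/\epsilon$. Let $L$ be an integer, larger than an absolute constant $L_0$, such that

$$K\le2^L,\qquad\rho\le2^L,\qquad\max y-\min y\le2^L\epsilon.\tag{4}$$

Set $\lambda=2^{\lceil\sqrt{L\log L}\rceil}$ and $q=32L^2$. Let $k\ge0$ be the least integer with $\lambda^k\epsilon/(10L^2)\ge\sigma$. The precisions used below are
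$$\delta_j=\frac{\lambda^{k-j}\epsilon}{10L^2},\qquad j=0,\dots,k,$$
so that $\delta_0\ge\sigma$.

### 5.1 Estimating the Low-Order Digits of a Mean

Let $\operatorname{rd}(u)=\lfloor u+V\rfloor$, where $V$ is a fresh uniform variable on $[0,1)$. For an alternative $x$, define the integer-valued estimators

$$N_0=\operatorname{rd}\big(Y(x)/\delta_0\big),\qquad N_j=\operatorname{rd}\Big(\frac1\lambda\sum_{l=1}^{\lambda^2}N_{j-1}^{(l)}\Big),\tag{5}$$

where the $N_{j-1}^{(l)}$ are independent copies of $N_{j-1}$. Each $N_j$ is unbiased for $y(x)/\delta_j$ and lies within $L$ of it with high probability. It is too large to store, so only its residue is computed.

- **$\mathrm{Res}_0(x)$** takes one observation and returns $N_0\bmod q$.
- **$\mathrm{Res}_j(x)$**, for $j\ge1$, calls $\mathrm{Res}_{j-1}(x)$ a total of $\lambda^2$ times, obtaining $r_1,\dots,r_{\lambda^2}$. Let $e_l\in[-q/2,q/2)$ be congruent to $r_l-r_1$ modulo $q$. The register holds $r_1$ and the running sum $E=\sum_le_l$ modulo $\lambda q$. The output is $\lambda r_1+\operatorname{rd}(E/\lambda)$ modulo $q$.
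- **$\mathrm{Res}^+_j(x)$** makes the same calls, but keeps $E$ modulo $\lambda^2q$ and returns the output modulo $\lambda q$.

Each level gains a factor $\lambda$ in precision, makes $\lambda^2$ calls, and uses a register with about $\lambda$ values. By Lemma 3, the register can be paid for in length or in width. Either way, the product of length and width grows by about $\lambda^3$ per level, in agreement with Lemma 1.

### 5.2 Finding a Maximum from Residues

Residues can rank only those values that are already known to be close. The procedure therefore screens the alternatives at the previous precision before comparing residues.

By repeating alternatives, assume that $K\ge2$ is a power of two. Place the alternatives at the leaves of a complete binary tree, whose height is at most $L$. Identify a node $A$ with its set of leaves. Write $A'$ for its parent and $m(A)=\max_{x\in A}y(x)$.

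For each non-root node, we build a procedure $\mathrm{Test}_j(A)$ with the following property:

$$\text{it passes if }m(A)=m(A'),\qquad\text{it fails if }m(A')-m(A)>10L\delta_j.\tag{6}$$

**Sweeps.** A *$j$-sweep* of a node $Q$ visits its proper descendants in depth-first preorder and applies $\mathrm{Test}_j$ to each. A descendant is *alive* if it and all its ancestors strictly below $Q$ have passed. If (6) holds, then

$$\text{every maximizer in }Q\text{ is alive, and every alive leaf has }y\ge m(Q)-10L^2\delta_j.\tag{7}$$

A sweep remembers only the number $\ell\le L$ of alive nodes on the current path. On reaching a node at depth $i$ below $Q$, it sets $\ell\leftarrow\min\{\ell,i-1\}$. It then sets $\ell\leftarrow i$ if $\ell=i-1$ and the test passes.

**$\mathrm{Test}_j(A)$ for $j\ge1$.** Run a $(j-1)$-sweep of $A'$. Give each alive leaf $x$ the score
$$N_j(x)+(2L+1)\,\mathbb I(x\in A),$$
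computed modulo $\lambda q$ by $\mathrm{Res}_j^+(x)$. Keep the residue of the leading score and one bit saying whether the leader belongs to $A$. Compare two scores through the representative of their difference in $[-\lambda q/2,\lambda q/2)$. Pass if the final leader belongs to $A$.

**$\mathrm{Test}_0(A)$.** Put $\tau=L\delta_0$, and add $5\tau$ to every observation from $A$. Scan $A'$ while storing the index of an incumbent. To compare a challenger with the incumbent, go through the scales $a=2^{2L}\tau,\ 2^{2L-1}\tau,\dots,\tau$. At each scale:

1. Observe the incumbent, obtaining $Y$, and store $\lfloor Y/a\rfloor\bmod32$.
2. Observe the challenger, obtaining $Y'$. Let $e\in[-16,16)$ be congruent to $\lfloor Y'/a\rfloor-\lfloor Y/a\rfloor$ modulo $32$.
3. If $e\ge3$, the challenger wins. If $e\le-3$, the incumbent wins. Otherwise go to the next scale.

If no scale decides, the incumbent stays. Pass if the final incumbent belongs to $A$.

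**Selection.** Run a $k$-sweep of the root and return the first alive leaf. If there is none, return any leaf.

**Proposition 3.** Suppose that Assumption 1 and (4) hold. For every $w\ge1$ and $B\ge1$, there is an algorithm with at most $F_L(K+w)$ states, batch limit $B$, and budget at most
$$F_LK\Big(1+\rho^2+\frac{\rho^3}{w\sqrt B}\Big)$$
that returns an $\epsilon$-best alternative with probability at least $1-2^{-L}$.

### 5.3 From Selection to CSO

The lower envelope confines $\mathbf x^*$ to a small neighborhood of any good solution. The CSO algorithm stores only the coarse position of that neighborhood. It applies Proposition 3 to a finer grid inside the neighborhood, and repeats.

**Proposition 4.** Let $\epsilon\le\epsilon_0$, $w\ge1$ and $B\ge1$. Under Assumptions 1 and 2, expected error $\epsilon$ is attainable with batch limit $B$, at most $F(\epsilon)\,\epsilon^{-d/\beta}(\epsilon^{-D}+w)$ states, and budget at most
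$$F(\epsilon)\,\epsilon^{-D}\Big(1+\frac{\sigma^2}{\epsilon^2}+\frac{\sigma^3}{\epsilon^3w\sqrt B}\Big).$$
The output lies in a grid $G_I$ with $|G_I|\le C\epsilon^{-d/\alpha}$.

## 6 Overall Bounds and the Variance Dichotomy

### 6.1 Continuous Simulation Optimization

**Theorem 1.** Let $\epsilon\le\epsilon_0$, $\sigma\in[0,1]$, and let $S$ and $B$ be positive integers. Put
$$\Lambda=\epsilon^{-D}+\sigma^2\epsilon^{-D-2}+\frac{\sigma^3\epsilon^{-d/\alpha-3}}{S\sqrt B}.$$
Under Assumptions 1–3:

1. If $S<c\,\epsilon^{-d/\alpha}$, then $n^*(\epsilon,\sigma,S,B)=\infty$.
2. In all cases, $n^*(\epsilon,\sigma,S,B)\ge c\Lambda$.
3. If $S\ge F(\epsilon)\epsilon^{-d/\alpha}$, then $n^*(\epsilon,\sigma,S,B)\le F(\epsilon)\Lambda$.

The same statements, with $\alpha=2$ and $D=0$, hold for the class of $C^2$ objectives that have an interior maximizer and satisfy $2\tilde MI\preceq-\nabla^2y\preceq2MI$.

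In terms of the error, the two-term maximum of Du and Hong becomes a four-term maximum.

**Corollary 1.** Let $\alpha<\beta$ and
$$R=\max\bigg\{n^{-\frac1D},\ \Big(\frac{\sigma^2}n\Big)^{\frac1{D+2}},\ S^{-\frac\alpha d},\ \Big(\frac{\sigma^3}{nS\sqrt B}\Big)^{\frac\alpha{d+3\alpha}}\bigg\}.$$
Under Assumptions 1–3, the minimax expected error is at least $cR$. It is at most $R^{1-o(1)}$ as $R\to0$, uniformly in $(n,\sigma,S,B)$.

The next corollary treats algorithms whose memory is essentially the size of their answer.

**Corollary 2.** Let $G$ be a dyadic grid with $F(\epsilon)\epsilon^{-d/\alpha}\le|G|\le\epsilon^{-d/\alpha-o(1)}$. Under Assumptions 1–3, the least budget with which a Markov search on $G$ guarantees expected error $\epsilon$ is
$$\epsilon^{-D}+\sigma^2\epsilon^{-D-2}+\frac{\sigma^3\epsilon^{-3}}{\sqrt B},\tag{8}$$
up to a factor $\epsilon^{\pm o(1)}$ that is uniform in $\sigma\in[0,1]$ and $B$.

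### 6.2 Ranking and Selection

**Theorem 2.** Consider $K\ge2$ alternatives under Assumption 1 and (4), with $L\ge L_0$, and algorithms under Assumption 3. Put
$$\Lambda_K=K\Big(1+\rho^2+\frac{\rho^3}{S\sqrt B}\Big).$$
Returning an $\epsilon$-best alternative with probability at least $2/3$ on every instance requires $S\ge2K/3$ and $n\ge c\Lambda_K$. Conversely, if $S\ge F_LK$, then budget $F_L\Lambda_K$ suffices for probability at least $1-2^{-L}$.

The factor $F_L$ cannot be replaced by a constant. With a bounded number of states, coin flips reveal only biases that are at least inverse polylogarithmic in $n$ (Brody and Verbin 2010).

**Corollary 3.** Fix $1/3<\vartheta<1/2$. Consider randomized, time-varying machines that read $n$ independent coin flips one at a time. To distinguish head probabilities $1/2+n^{-\vartheta}$ and $1/2-n^{-\vartheta}$ with error at most $1/3$ under each, the least number of states is $n^{3\vartheta-1+o(1)}$.

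## 7 Additional Insights

**A second switching point.** In (8), the first two terms meet at $\epsilon=\sigma$, which is the switch of Du and Hong. If $D<1$, the third term takes over at
$$\epsilon=\big(\sigma/\sqrt B\big)^{1/(1-D)}.$$
If $D\ge1$, it never exceeds the second term.

**Exploration versus estimation.** For the Markov searches of Corollary 2, larger batches give no polynomial gain when $\sigma\le\epsilon^{1-D}$. This covers every case with $D\ge1$. Otherwise, batches of size about $\sigma^2\epsilon^{2D-2}$ are necessary and sufficient to recover (1). That is smaller, by the factor $\epsilon^{2D}$, than the sample size $\sigma^2/\epsilon^2$ that makes a single comparison reliable.

**Memory needed for the unrestricted rate.** By Theorem 1, budget (1) is attainable once $S$ reaches about
$$\max\big\{\epsilon^{-d/\alpha},\ \sigma\epsilon^{-d/\beta-1}/\sqrt B\big\},$$
and not before. The table evaluates this for envelope orders used in the experiments of Du and Hong. It fixes $\sigma>0$ and $B=1$ and omits factors $\epsilon^{\pm o(1)}$.

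| Class | $D$ | Unrestricted budget | Budget (8) | States for the unrestricted budget |
|---|---|---|---|---|
| $\alpha=\beta=2$, any $d$ | $0$ | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-d/2-1}$ |
| $\alpha=1,\ \beta=2,\ d=1$ | $1/2$ | $\epsilon^{-5/2}$ | $\epsilon^{-3}$ | $\epsilon^{-3/2}$ |
| $\alpha=1,\ \beta=2,\ d=3$ | $3/2$ | $\epsilon^{-7/2}$ | $\epsilon^{-7/2}$ | $\epsilon^{-3}$ |

**Scope.** Three restrictions should be kept in mind.

- Every scheduled observation is charged, including those a procedure ignores while it waits. If skipped observations were free, (2) would bound the length of the schedule instead of the number of simulation runs.
- The solutions in a batch are chosen before any of them is observed. Proposition 1 is not claimed for batches that adapt internally.
- The factor $F(\epsilon)$ hides logarithms, so Theorem 1 does not resolve the exponential noise-free rate at $\alpha=\beta$. The procedures of Section 5 establish the exponents and are not tuned for practice.

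## 8 Conclusion

For finite-memory algorithms with fixed sampling schedules, the minimax budget of CSO has a third term that is cubic in the noise level. It is inversely proportional to the number of states and to the square root of the batch size. Together with the two terms of the variance dichotomy, it determines the budget up to subpolynomial factors for all envelope orders and all $\sigma\le1$. The exact subpolynomial factor remains open, as does the trade-off for internally adaptive batches.

---

# E-Companion

## A Proofs in Section 3

### A.1 Proof of Lemma 1

Condition on $U_0$ until the last step. Let $g=y_1-y_0$ and $y_\theta=y_0+\theta g$ for $\theta\in[0,1]$. Under $y_\theta$, the states form a Markov chain with transition matrices $P_t^\theta$. Let $f(\theta)=\mathbb P_\theta(\hat{\mathbf x}\in\mathcal V)$.

Write $\mathbb E_{t,s}$ for expectation over iteration $t$ started from state $s$, and put $\pi_{t,s}=\mathbb P_\theta(s_{t-1}=s)$. Let $v_T(s)$ be the probability that the output from final state $s$ lies in $\mathcal V$, and define $v_{t-1}=P_t^\theta v_t$. Then $X_t=v_t(s_t)$ is a martingale in $[0,1]$ with $X_0=f(\theta)$. Put $\Delta_t=X_t-X_{t-1}$.

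**Step 1: the derivative.** The score of iteration $t$ is
$$\xi_t=\sigma^{-2}\sum_{i=1}^{b_t}g(\mathbf x_i)\big(Y(\mathbf x_i)-y_\theta(\mathbf x_i)\big).$$
Since $g$ is bounded, the Gaussian density may be differentiated under the integral. This gives $\partial_\theta P_t^\theta(s,s')=\mathbb E_{t,s}[\mathbb I(s_t=s')\xi_t]$ and $\mathbb E_{t,s}\xi_t=0$. The product rule applied to $f=(P_1^\theta\cdots P_T^\theta v_T)(1)$ yields
$$f'(\theta)=\sum_{t,s}\pi_{t,s}\,\mathbb E_{t,s}[\Delta_t\xi_t].\tag{9}$$

**Step 2: the variance.** Martingale increments are orthogonal, so
$$\sum_{t,s}\pi_{t,s}\,\mathbb E_{t,s}\Delta_t^2=\operatorname{Var}(X_T)\le\tfrac14.\tag{10}$$

**Step 3: the spread.** Let $(s'_t,X'_t)$ be an independent copy of the chain. By Jensen's inequality,
$$\mathbb E\big[|X_t-X'_t|\,\big|\,s_{t-1},s'_{t-1}\big]\ge|X_{t-1}-X'_{t-1}|.$$
The event $s_{t-1}=s'_{t-1}=s$ has probability $\pi_{t,s}^2$. On it, the right side is zero. The left side is the conditional mean of $|\Delta_t-\Delta'_t|$, which is at least $\mathbb E_{t,s}|\Delta_t|$ because $\Delta'_t$ is independent of $\Delta_t$ and centered. Taking expectations and summing over $t$ gives
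$$\sum_{t,s}\pi_{t,s}^2\,\mathbb E_{t,s}|\Delta_t|\le\mathbb E|X_T-X'_T|\le\tfrac12.\tag{11}$$
The last bound holds for any two independent, identically distributed variables in $[0,1]$.

**Step 4: Hölder's inequality.** Use the factorization
$$\pi|\Delta||\xi|=(\pi\Delta^2)^{1/3}\,(\pi^2|\Delta|)^{1/3}\,(|\xi|^3)^{1/3}.$$
Together with (9)–(11), Hölder's inequality gives
$$|f'(\theta)|\le\frac12\Big(\sum_{t,s}\mathbb E_{t,s}|\xi_t|^3\Big)^{1/3}.\tag{12}$$

Given the simulated solutions, $\xi_t$ is centered normal with variance at most $h^2\nu/\sigma^2$, where $\nu=\nu_t(s,\mathcal Z)\le B$. A standard normal variable has third absolute moment below $2$, and $\nu^{3/2}\le\sqrt B\,\nu$. The sum in (12) is therefore at most
$$2(h/\sigma)^3\sqrt B\sum_{t,s}\mathbb E[\nu_t(s,\mathcal Z)\mid U_0].$$
This bound does not depend on $\theta$. Integrate over $\theta$, then average over $U_0$ using the concavity of the cube root. ∎

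### A.2 Proof of Lemma 2

Couple the runs under $y_0$ and $y_\kappa$ by giving them the same random elements and noise. They agree until a solution in $\mathcal Z_\kappa$ is simulated. Hence $\mathbb P_\kappa(\hat{\mathbf x}\in\mathcal Z_\kappa)$ is at most the $\mathbb P_0$-probability that $\mathcal Z_\kappa$ contains a simulated solution or the output. Summing over $\kappa$ gives $2K/3\le n+1\le2n$.

Now let $\sigma>0$, and let $n_\kappa$ be the expected number of observations in $\mathcal Z_\kappa$ under $y_0$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\kappa)\le n_\kappa h^2/(2\sigma^2)$. Apply Pinsker's inequality and average over $\kappa$. Since $\sum_\kappa n_\kappa\le n$,
$$\frac23\le\frac1K+\sqrt{\frac{nh^2}{4K\sigma^2}}.$$
The second claim follows because $K\ge2$. ∎

### A.3 Proof of Lemma 3

Pad every procedure in call $i$ to length $T_i$ with ignored observations. Merge each register update into the last transition of the call.

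For the parallel implementation, store the register together with the state of the called procedure.

For the serial implementation, give call $i$ one time window of length $T_i$ for each register value $j$. The states are $(\text{waiting},j)$, $(\text{done},j)$, and $W$ working states. A machine in state $(\text{waiting},j)$ ignores observations until window $j$. It then runs the corresponding procedure in the working states. During that window the time index determines $j$, so $j$ need not be stored. At the end of the window the machine moves to $(\text{done},j')$, where $j'$ is the updated register. After the last window, "done" is renamed "waiting". ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 4

Let $\Phi(\mathbf x)$ be the vector inside the norm in (3), and let $\ell_\psi$ be the Lipschitz constant of $\psi$. Since $\gamma\le1/2$, the map $\Phi$ vanishes at $\mathbf x^*=\mathbf z\pm\gamma r\mathbf e_1$. It differs from the identity by a $\gamma\ell_\psi$-Lipschitz map. Hence
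$$(1-\gamma\ell_\psi)\|\mathbf x-\mathbf x^*\|\le\|\Phi(\mathbf x)\|\le(1+\gamma\ell_\psi)\|\mathbf x-\mathbf x^*\|.$$
Because $\tilde M<M_0<M$, both envelopes hold with exponent $\alpha$ when $\gamma$ is small. Distances in $\mathcal X$ are at most one, so the lower envelope also holds with exponent $\beta$.

Outside $\mathcal Z_{\mathbf z}$ the two functions agree. Inside it, both take values in $[-M(2r)^\alpha,0]$. This proves item 2.

In the Euclidean case, put $\mathbf u=(\mathbf x-\mathbf z)/r$. Then
$$y_{\mathbf z,\pm}(\mathbf x)=-M_0r^2\big[\|\mathbf u\|_2^2\mp2\gamma u_1\psi(\mathbf u)+\gamma^2\psi(\mathbf u)^2\big].$$
The Hessian in $\mathbf x$ is $-2M_0I+O(\gamma)$, uniformly in $r$. This gives the Hessian bounds and hence the lower envelope. The two functions differ by at most $4M_0\gamma r^2$, and only on $\mathcal Z_{\mathbf z}$. ∎

### B.2 Proof of Proposition 1

Use Gaussian noise and define $r$ by $\tilde M(\gamma r)^\alpha=3\epsilon$. For small $\epsilon$, the domain contains
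$$K=\lfloor1/(2r)\rfloor^d\ge c\,\epsilon^{-d/\alpha}$$
disjoint cubes $\mathcal Z_{\mathbf z}$. Under $y_{\mathbf z,\pm}$, an output at distance at least $\gamma r$ from the maximizer has error at least $3\epsilon$. By Markov's inequality, this has probability at most $1/3$. Consequently,

$$\mathbb P_{\mathbf z,+}(\hat{\mathbf x}\in\mathcal Z_{\mathbf z})\ge\tfrac23,\qquad\mathbb P_{\mathbf z,+}(\hat x_1>z_1)-\mathbb P_{\mathbf z,-}(\hat x_1>z_1)\ge\tfrac13.\tag{13}$$

Let $\hat{\mathbf x}(s)$ be the output that final state $s$ would produce. Its law does not depend on the objective. The first inequality in (13) gives
$$\frac{2K}3\le\sum_{\mathbf z}\sum_{s=1}^S\mathbb P\big(\hat{\mathbf x}(s)\in\mathcal Z_{\mathbf z}\big)\le S.$$

The second claim is trivial for $\sigma=0$. For $\sigma>0$, apply Lemma 1 to the second inequality in (13), with $h=M(2r)^\alpha\le C\epsilon$. This gives $\sqrt B\,H(\mathcal Z_{\mathbf z})\ge(\sigma/(3h))^3$. Sum over the $K$ cubes and use $\sum_{\mathbf z}H(\mathcal Z_{\mathbf z})\le nS$. ∎

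### B.3 Proof of Proposition 2

Suppose first that $\alpha=\beta$, so $D=0$. We have $n\ge1$. For $\sigma>0$, Pinsker's inequality and (13) give $1/3\le\sqrt{nh^2/(4\sigma^2)}$, which proves the claim.

Now let $\alpha<\beta$. Let $\mathbf z$ be the center of $\mathcal X$, and define $R$ and $r$ by $MR^\beta=Mr^\alpha=3\epsilon$. Fix $\eta\in(0,1/2)$ such that $(1+\eta)^\beta\le M/\tilde M$ and $(1-\eta)^\alpha\ge2^{\alpha-\beta}$. For $\|\mathbf c-\mathbf z\|\le\eta R$, put
$$y_0(\mathbf x)=-M\max\{\|\mathbf x-\mathbf z\|,R\}^\beta,\qquad y_{\mathbf c}(\mathbf x)=\max\{y_0(\mathbf x),\,-M\|\mathbf x-\mathbf c\|^\alpha\}.$$
The upper envelope for $y_{\mathbf c}$, with $\mathbf x^*=\mathbf c$, is immediate. The lower envelope follows from $\|\mathbf x-\mathbf c\|\le(1+\eta)\max\{\|\mathbf x-\mathbf z\|,R\}$.

If $u=\|\mathbf x-\mathbf z\|>R$, then $u\le1/2$ and
$$\|\mathbf x-\mathbf c\|^\alpha\ge(1-\eta)^\alpha u^\alpha\ge u^\beta.$$
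So $y_{\mathbf c}=y_0$ at such points. If $u\le R$, then $y_0=-3\epsilon$. Thus $y_{\mathbf c}$ differs from $y_0$ only on $\{\|\mathbf x-\mathbf c\|<r\}$, and by at most $3\epsilon$. Outside that cube its error is at least $3\epsilon$.

There are at least $(\eta R/r)^d\ge c\,\epsilon^{-D}$ admissible centers with disjoint cubes, and at least two when $\epsilon$ is small. Markov's inequality and Lemma 2 complete the proof. ∎

## C Proofs in Section 5

### C.1 Proof of Proposition 3

Parts I–III treat $B=1$. The definition of $k$ gives
$$\lambda^k\le10L^2\lambda\max\{1,\rho\},\qquad k=O\big(\sqrt{L/\log L}\big).\tag{14}$$
Every factor of the form $\lambda^{O(1)}q^{O(k+1)}$ is therefore at most $F_L$.

**Part I: length and width.** Let $p$ be the largest integer in $\{0,\dots,k\}$ with $\lambda^p\le w$.

The register of $\mathrm{Res}_j$ has $\lambda q^2$ values, and that of $\mathrm{Res}_j^+$ has $\lambda^2q^2$. Implement $\mathrm{Res}_j$ in parallel for $j\le p$ and in series for $j>p$. Implement $\mathrm{Res}_j^+$ in series. The procedure $\mathrm{Res}_0$ has length one and width $q$. By Lemma 3, $\mathrm{Res}_j^+$ has length at most
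$$a_j=\lambda^{2j}\cdot\lambda^2q^2\,(\lambda q^2)^{k-p}$$
and width at most
$$q(\lambda q^2)^p+2k\lambda^2q^2\le F_Lw.$$

One comparison in $\mathrm{Test}_0$ has length $2(2L+1)$. Its width is at most $35$, counting the $32$ residues, an undecided state and two outcomes. Implement the scan in parallel, with the incumbent as the register. Then $\mathrm{Test}_0(A)$ has width at most $35K$ and length at most $t_0|A|$, where $t_0=4(2L+1)$.

For $j\ge1$, the register of $\mathrm{Test}_j$ holds $\ell$ and either "no leader" or a residue and a bit. It has at most $(L+1)(2\lambda q+1)\le\lambda q^2$ values. Schedule a call of $\mathrm{Res}_j^+$ at every leaf, and ignore its output if the leaf is not alive. Implement $\mathrm{Test}_j$ in series.

The proper descendants of $A'$ have total size at most $2L|A|$, and $A'$ has $2|A|$ leaves. Hence $\mathrm{Test}_j(A)$ has length at most $t_j|A|$, where
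$$t_j=\lambda q^2(2Lt_{j-1}+2a_j)\le\lambda q^3(t_{j-1}+a_j).$$
Unrolling the recursion and using $\lambda^{k-j}\lambda^{2j}\le\lambda^{2k}$ gives
$$t_k\le(\lambda q^3)^kt_0+\sum_{j=1}^k(\lambda q^3)^{k-j+1}a_j\le F_L\lambda^{3k-p}.$$
Each level adds at most $2\lambda q^2$ to the largest width among the procedures it calls. So $\mathrm{Test}_k$ has width at most $F_L(K+w)$.

Implement the final sweep in parallel, and add $K$ absorbing states to record the selected leaf. The width remains at most $F_L(K+w)$, and the length is at most $LKt_k$. Either $p=k$ or $\lambda^{p+1}>w$. By (14), the length is therefore at most
$$F_LK\max\{\lambda^{2k},\lambda^{3k}/w\}\le F_LK(1+\rho^2+\rho^3/w).$$

**Part II: the good event.** To each call of $\mathrm{Res}_j$ or $\mathrm{Res}_j^+$, attach the integer $N_j$ that (5) defines from the same observations and rounding variables.

Given its argument, a rounding error is centered and lies in an interval of length one. By Hoeffding's lemma it adds at most $1/4$ to the variance proxy. Summing $\lambda^2$ independent copies and dividing by $\lambda$ leaves the proxy unchanged. Since $\sigma\le\delta_0$, the variable $N_j-y(x)/\delta_j$ is centered and subgaussian with variance proxy at most $j+2$, conditionally on the history before the call.

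Let $\mathcal G$ be the event that

- every attached integer satisfies $|N_j-y(x)/\delta_j|\le L$, and
- every observation used by $\mathrm{Test}_0$ has noise at most $\tau=L\delta_0$ in absolute value.

At most $k+1$ of these variables begin at any one step. By Part I and (4), there are at most $2^{5L}$ steps when $L\ge L_0$. Hence, using (14),
$$\mathbb P(\mathcal G^c)\le2(k+1)2^{5L}\exp\Big(-\frac{L^2}{2k+4}\Big)\le2^{-L}.$$

**Part III: correctness on $\mathcal G$.**

*Residues.* We show by induction that $\mathrm{Res}_j$ returns $N_j\bmod q$. This is clear for $j=0$. For $j\ge1$, we have $|N_{j-1}^{(l)}-N_{j-1}^{(1)}|\le2L<q/2$, so $e_l$ equals this difference. Rounding commutes with integer shifts, so
$$N_j=\lambda N_{j-1}^{(1)}+\operatorname{rd}\Big(\frac1\lambda\sum_le_l\Big).$$
Changing $N_{j-1}^{(1)}$ by a multiple of $q$ changes the right side by a multiple of $\lambda q$. Changing $\sum_le_l$ by a multiple of $\lambda q$ changes it by a multiple of $q$. This completes the induction. With the sum kept modulo $\lambda^2q$, the same identity shows that $\mathrm{Res}_j^+$ returns $N_j\bmod\lambda q$.

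*Property (6) for $j=0$.* Put $u(x)=y(x)+5\tau\,\mathbb I(x\in A)$. Let $u$ and $u'$ be the values of the incumbent and the challenger. We claim that $|u'-u|\le10a$ whenever scale $a$ is reached. At the first scale this follows from (4) and $\tau\ge\epsilon/(10L)$.

Since $a\ge\tau$, the integer $\lfloor Y'/a\rfloor-\lfloor Y/a\rfloor$ differs from $(u'-u)/a$ by less than $3$. Its absolute value is below $13$, so it equals $e$. Therefore:

- $e\ge3$ implies $u'>u$;
- $e\le-3$ implies $u'<u$;
- $|e|\le2$ implies $|u'-u|<5a$, which is the claim at scale $a/2$.

So the incumbent's value never decreases, and a rejected challenger satisfies $u'<u+5\tau$. The final incumbent $\bar x$ thus has $u(\bar x)>\max_{A'}u-5\tau$.

If $m(A)=m(A')$, then $u(\bar x)>m(A')$, which forces $\bar x\in A$. Conversely, if $\bar x\in A$, then $m(A)+5\tau>m(A')-5\tau$. This proves (6) for $j=0$.

*Property (6) for $j\ge1$.* By induction, (7) holds for the $(j-1)$-sweep of $A'$. The scores of any two alive leaves differ by at most
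$$10L^2\lambda+4L+1<\lambda q/2.$$
Their residues therefore rank them correctly.

If $m(A)=m(A')$, some alive leaf in $A$ has score at least $m(A')/\delta_j+L+1$. Every leaf outside $A$ has score at most $m(A')/\delta_j+L$. So the test passes.

Conversely, suppose the test passes. The leader lies in $A$ and scores at least as much as an alive maximizer of $A'$. Hence
$$m(A)/\delta_j+3L+1\ge m(A')/\delta_j-L,$$
which gives $m(A')-m(A)\le10L\delta_j$. This proves (6).

By (7) with $j=k$, the final sweep has an alive leaf, and every alive leaf is within $10L^2\delta_k=\epsilon$ of the best.

**Part IV: batches.** Let $b=\min\{B,\lfloor\rho^2\rfloor+1\}$. Replace each observation by the mean of $b$ observations taken in one iteration. This replaces $\rho$ by $\rho/\sqrt b$, so the budget is at most
$$F_LK\Big(b+\rho^2+\frac{\rho^3}{w\sqrt b}\Big).$$
We have $b\le1+\rho^2$. If $b<B$, then $b\ge\rho^2$ and $\rho^3/\sqrt b\le\rho^2$. The stated bound follows. ∎

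### C.2 Proof of Proposition 4

Let $\eta_i=2M2^{-\alpha i}$, and let $I$ be the least integer with $\eta_I\le\epsilon/2$. We construct $\hat{\mathbf x}_i\in G_i$ with error at most $\eta_i$. Any $\hat{\mathbf x}_0\in G_0$ will do, because no solution has error above $M$.

At stage $i\ge1$, put $R_i=(\eta_{i-1}/\tilde M)^{1/\beta}$, and note that $R_i\ge2^{-i}$. Round $\hat{\mathbf x}_{i-1}$ down to a point $\mathbf c_i\in R_i\mathbb Z^d$, and store only $\mathbf c_i$. It takes at most $(1+1/R_i)^d\le C\epsilon^{-d/\beta}$ values.

The alternatives are the points of $G_i$ within distance $3R_i$ of $\mathbf c_i$. There is at least one, and there are at most $(1+6R_i2^i)^d\le C\epsilon^{-D}$. Pad them to a common number $K$. Apply Proposition 3 with tolerance $\eta_I/2$, and call the result $\hat{\mathbf x}_i$. Choose $L=\lceil C\log(1/\epsilon)\rceil$ so that (4) holds for this tolerance and $IM2^{-L}\le\epsilon/2$.

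Suppose that $\hat{\mathbf x}_{i-1}$ has error at most $\eta_{i-1}$. The lower envelope gives $\|\mathbf c_i-\mathbf x^*\|\le2R_i$. Some alternative is therefore within $2^{-i}$ of $\mathbf x^*$, and by the upper envelope its error is at most $\eta_i/2$. If the selection succeeds, $\hat{\mathbf x}_i$ has error at most $\eta_i$. Hence $\hat{\mathbf x}_I$ has expected error at most $\eta_I+IM2^{-L}\le\epsilon$.

All stages use the same batch size. Combine them by the parallel construction of Lemma 3, with register $\mathbf c_i$. After the last stage, the register and the final state of the selection determine the output. The number of states is at most $C\epsilon^{-d/\beta}F_L(K+w)$, and the budget is $I$ times that of one selection. Since $I=O(\log(1/\epsilon))$ and $\eta_I\ge c\epsilon$, the stated bounds follow. ∎

## D Proofs in Section 6

### D.1 Proof of Theorem 1

Items 1 and 2 are Propositions 1 and 2.

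For item 3, let $F_0$ denote the factor in Proposition 4, and suppose that $S\ge2F_0\epsilon^{-d/\alpha}$. Take
$$w=\frac{S\epsilon^{d/\beta}}{2F_0}\ge\epsilon^{-D}\ge1.$$
The algorithm then has at most $S$ states and budget at most $2F_0^2\Lambda$. Enlarging the constant in $F$ gives the claim.

The strongly concave class satisfies Assumption 2 with $\alpha=\beta=2$ and constants $\tilde M$ and $dM$, so the upper bound applies to it. For the lower bounds, use the functions of Lemma 4(3) in Section B.2 and in the first paragraph of Section B.3. ∎

### D.2 Proofs of Corollaries 1 and 2

If error $\epsilon\le\epsilon_0$ is attainable, items 1 and 2 of Theorem 1 show that each term of $R$ is at most $C\epsilon$. Since $R\le1$, the lower bound of Corollary 1 follows.

For the upper bound, fix $\eta\in(0,1)$ and put $\epsilon=R^{1-\eta}$. Each term of $\Lambda$ is at most $nR^{\eta D}$, and $\epsilon^{-d/\alpha}\le SR^{\eta D}$. Since $F(\epsilon)R^{\eta D}\to0$, item 3 applies for all sufficiently small $R$.

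For Corollary 2, apply Theorem 1 with $S=|G|$. The algorithm of Proposition 4 outputs a point of $G_I$. For small $\epsilon$ we have $|G_I|\le|G|$, so $G_I\subseteq G$ because dyadic grids are nested. Label the intermediate states by distinct points of $G$, and let the last transition move to the output. This is a Markov search on $G$. ∎

### D.3 Proof of Theorem 2

For the upper bound, let $F_0$ be the factor in Proposition 3. If $S\ge2F_0K$, take $w=S/(2F_0)$.

For the lower bounds, use Gaussian noise. Let $y_\kappa$ equal $2\epsilon$ at alternative $\kappa$ and zero elsewhere, so that $\kappa$ is the only $\epsilon$-best alternative.

- The state count in Section B.2 gives $S\ge2K/3$.
- Lemma 2, with $y_0=0$, gives $n\ge cK(1+\rho^2)$.
- For $\sigma>0$, apply Lemma 1 to $y_{2i-1}$ and $y_{2i}$, with $\mathcal Z=\{2i-1,2i\}$ and $\mathcal V=\{2i\}$. This gives $\sqrt B\,H(\mathcal Z)\ge(\rho/6)^3$. Summing over the $\lfloor K/2\rfloor$ pairs yields $nS\sqrt B\ge cK\rho^3$. ∎

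### D.4 Proof of Corollary 3

Put $\eta=n^{-\vartheta}$. The derivation of (12) uses only the score identity, so it also applies to Bernoulli observations parametrized by their head probability. On $[1/4,3/4]$, their score is at most $4$ in absolute value. Integrating (12) over $[1/2-\eta,1/2+\eta]$ gives
$$\tfrac13\le4\eta\,(nS)^{1/3}.$$
Hence $S\ge12^{-3}n^{3\vartheta-1}$.

Conversely, apply Proposition 3 with $B=1$ and tolerance $\eta/2$ to two alternatives, the coin and the constant $1/2$. Here $\sigma=1/2$, $\rho=n^\vartheta$ and $L=O(\log n)$, so the factor in that proposition is $F_0=n^{o(1)}$. Take $w=4F_0n^{3\vartheta-1}$. The budget is at most
$$2F_0(1+n^{2\vartheta})+n/2,$$
which is at most $n$ for large $n$ because $\vartheta<1/2$. The number of states is $n^{3\vartheta-1+o(1)}$. ∎
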